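# Learning Tier-based Strictly 2-Local patterns without finding the tier

Claude

*Autonomous unpublished manuscript*

## Abstract

Known learners for the Tier-based Strictly 2-Local (TSL₂) languages succeed once certain revealing strings occur in the data. This paper determines which TSL₂ patterns can be learned under every distribution of the data, at a cost polynomial in the size of the alphabet. There are three types, distinguished by whether and where a blocker can be repeated. The first is learnable from positive data, on any number of unknown tiers, by an algorithm whose data bound has the optimal exponent. The second requires exponentially many positive examples, but is efficiently learnable from labelled examples. The third is exactly as hard to learn as DNF formulas.

## 1 Introduction

This paper classifies the TSL₂ patterns (Heinz et al., 2011) by how hard they are to learn when the tier is hidden. A *pattern* says which classes of sounds may be adjacent on the tier, without saying which sounds belong to which class. Harmony is one pattern, and dissimilation with blocking is another.

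Jardine and Heinz (2016) showed that the tier and the permissible factors can be induced together from any sample containing a characteristic sample. Their algorithm inspects *paths*, which record the set of symbols between two positions, and it has a separate test for blockers. They also note that corpora can lack the required strings. This suggests a question: which patterns remain efficiently learnable when nothing is assumed about the distribution of the data, and what do blockers have to do with it?

Theorem 2 gives the following answer for alphabets of size $n$. The terms are defined in §3 and §4.

| Type | Repeatable blockers | Positive data | Labelled data | Dimension |
|---|---|---|---|---|
| I | none | polynomial time | polynomial time | $n^{O(1)}$ |
| II | some, none recurrent | $2^{\Omega(n)}$ examples | polynomial time | $n^{O(1)}$ |
| III | some recurrent | $2^{\Omega(n)}$ examples | equivalent to DNF | $2^{\Omega(n)}$ |

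Our learners never find a tier. Unless NP = RP, no efficient learner can return a TSL₂ grammar even for one very simple Type I pattern (Proposition 1).

The algorithm of Jardine and Heinz has been extended to longer factors (Jardine and McMullin, 2017), to online learning (Lambert, 2021), and to multiple tiers (McMullin et al., 2019; Swanson, 2025). Those results concern identification from sufficiently informative data, whereas ours bound the error under arbitrary distributions. Hayashi and Kamigaito (2025) separate TSL languages linearly using features for every possible tier. We determine when polynomially many features suffice.

Several of our tools come from elsewhere. Our first learner is a closure algorithm (Natarajan, 1987; Heinz et al., 2012), and the idea of learning a language as a linear span of count vectors appears in Clark et al. (2011). Our encoding of formulas by blocked dependencies is essentially the familiar one from programs over monoids, whose learnability is studied by Gavaldà and Thérien (2003; 2009). An algebraic precedent for Type I is Seif's (2008) theorem that the six-element Brandt monoid has few term functions. The contributions here are the classification, the counting lemma behind it, and the resulting optimal learner.

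§2 gives a motivating example, §3 fixes the learning models, and §4 defines the types. §5 presents the algorithm for Type I, and §6 treats the other types. §7 discusses the results and §8 concludes.

## 2 Linguistic motivation

In Latin liquid dissimilation, two *l*s must be separated by an *r*, as in *floralis*. Jardine and Heinz describe this in two ways (§2 and §4.2 of their July 2015 draft).

**Example 1.** On the tier of liquids,

- (a) *alternation* forbids $ll$ and $rr$;
- (b) *one-sided dissimilation* forbids only $ll$.

If the tier is known, the difference hardly matters to a learner. If it is unknown, (a) is learnable from $O(n^3)$ positive examples, while (b) is as hard as the whole TSL₂ class.

The reason is that in (a), the material between any two *l*s contains exactly one more *r* than *l*. This is a linear equation, and equations can be learned by taking spans. In (b) the blocker can be repeated, so all that is required is that *some* intervening sound be an *r*. This is a disjunction, and a word can impose many disjunctions at once.

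## 3 Preliminaries

Throughout, $\Sigma$ is an alphabet of size $n$, $\lambda$ is the empty string, and $\rtimes,\ltimes$ are boundary symbols. A TSL₂ grammar consists of a tier $T\subseteq\Sigma$ and a set of permissible pairs. It accepts $w$ if all adjacent pairs of $\rtimes w\ltimes$ are permissible once the symbols of $\Sigma-T$ are erased. We write $[q]$ for $\{1,\dots,q\}$ and $\mathbf 1(\cdot)$ for the indicator of a statement.

### 3.1 Languages and learning

We use the PAC paradigm (Valiant, 1984), with $n$ as a parameter. Enumerating the $2^n$ tiers is therefore not efficient.

**Definition 1 (Learnability).** A class is *learnable* if some algorithm does the following for every target $L\subseteq\Sigma^*$ in the class and every distribution $D$ on $\Sigma^{\le m}$. Given $\Sigma,m,\varepsilon,\delta$ and independent labelled examples from $D$, it runs in time polynomial in $n,m,1/\varepsilon,1/\delta$. It returns a hypothesis $H$, testable in polynomial time, such that $D(H\triangle L)\le\varepsilon$ with probability at least $1-\delta$.

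In learning *from positive data*, $D(L)>0$ and the examples come from $D$ conditioned on $L$. Error is still measured under $D$.

Learnability of DNF formulas is defined likewise, with time polynomial in the numbers of variables and terms. By complementation it is equivalent to learnability of CNF formulas. It fails if local pseudorandom generators of arbitrary polynomial stretch exist (Daniely and Vardi, 2021).

**Definition 2 (Dimension).** The *dimension* of a class of languages over $\Sigma$ is the least $e$ for which there is a map $\Phi:\Sigma^*\to\mathbb R^e$ such that each language in the class equals $\{w\mid\theta\cdot\Phi(w)>0\}$ for some $\theta$.

In phonological terms, this is the size of the smallest universal constraint set from which every language in the class arises by weighting.

We use one result on halfspaces. Over integer vectors, they are learnable in time polynomial in the dimension and the bit length (Blumer et al., 1989). This remains true if labels are flipped independently with probability $\eta<1/2$, with time also polynomial in $1/(1-2\eta)$ (Blum et al., 1998).

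## 4 Tier-based Strictly 2-Local patterns

### 4.1 Patterns and their instances

Let $\Gamma$ be a finite nonempty set of *roles*, and let $S\subseteq(\Gamma\cup\{\rtimes\})(\Gamma\cup\{\ltimes\})$. Pairs in this product but outside $S$ are *forbidden*. A *walk* is a nonempty string whose adjacent pairs all lie in $S$.

**Definition 3 (Pattern).** $G=\langle\Gamma,S\rangle$ is a *pattern* if every role occurs in a walk from $\rtimes$ to $\ltimes$. An *assignment* is a map $h:\Sigma\to\Gamma\cup\{\lambda\}$, extended to strings symbol by symbol and fixing the boundaries. It determines the *instance*
$$L(G,h)=\{w\in\Sigma^*\mid \rtimes h(w)\ltimes\text{ is a walk}\}.$$

Each instance is a TSL₂ language with tier $h^{-1}(\Gamma)$. Conversely, every TSL₂ language in which all symbols occur is an instance of some pattern. The learnability and dimension of $G$ are those of its class of instances. Asymptotic notation treats $G$ as fixed.

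A role $b$ is *reachable* from $a$ if some walk begins with $a$ and ends with $b$. The classes of mutually reachable roles are the *components*. A component is *cyclic* if it contains roles $c,c'$, possibly equal, with $cc'\in S$. The *height* of $G$ is the largest number of components met by one walk.

### 4.2 Repeatable blockers

**Definition 4 (Types).** A *repeatable blocker* for a forbidden pair $ab$ is a string $x\in\Gamma^+$ such that $axxb$ is a walk. Equivalently, $ax^jb$ is a walk for every $j\ge1$. It is *recurrent* if $a$ and $b$ are roles in the same component.

A pattern has *Type I* if it has no repeatable blocker, *Type III* if it has a recurrent one, and *Type II* otherwise.

An exclusive blocker in the sense of Jardine and Heinz occurs in no forbidden pair. It is thus a repeatable blocker for all of them.

**Example 2.** All pairs not listed are permitted.

| Pattern | Roles | Forbidden | Type | Height |
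|---|---|---|---|---|
| alternation | $l,r$ | $ll,\ rr$ | I | 1 |
| harmony | $a,b$ | $ab,\ ba$ | I | 1 |
| asymmetric harmony | $a,b$ | $ba$ | I | 2 |
| exactly one stress | $a$ | $aa,\ \rtimes\ltimes$ | I | 1 |
| at least one stress | $a$ | $\rtimes\ltimes$ | II | 1 |
| one-sided dissimilation | $l,r$ | $ll$ | III | 1 |
| harmony with a blocker | $a,b,c$ | $ab,\ ba$ | III | 1 |

Call $(a,c,c',b)$ a *zigzag* if $ac,\ c'c,\ c'b\in S$ and $c,c'$ lie in one component.

**Lemma 1.** *A forbidden pair $ab$ has a repeatable blocker iff there is a zigzag $(a,c,c',b)$.*

*Proof.* Given a zigzag, take for $x$ any walk from $c$ to $c'$. Given $x$, take for $c$ and $c'$ its first and last roles. □

The type of a pattern can therefore be computed in time $O(|\Gamma|^4)$. The next lemma generalizes the equation observed in §2. Weights on roles are extended to strings by addition, so $\lambda$ has weight $0$.

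**Lemma 2 (Counting lemma).** *For every $a\in\Gamma\cup\{\rtimes\}$ there is a weight $f_a:\Gamma\to\{-1,0,1\}$ such that the following hold whenever $ab$ is forbidden and $aub$ is a walk.*

1. *If $G$ has Type I and height at most $d$, then $1\le f_a(u)\le d$.*
2. *If $G$ has Type I or II and $a,b$ lie in one component, then $f_a(u)=1$.*

*Proof.* For each role $\gamma$ in a cyclic component, fix $\gamma^+$ in that component with $\gamma\gamma^+\in S$, and let $s(\gamma)=\mathbf 1(a\gamma^+\in S)$. For all other roles let $s(\gamma)=0$. Define
$$f_a(\gamma)=\mathbf 1(a\gamma\in S)-s(\gamma).$$

Write $u=\gamma_1\cdots\gamma_k$ and $\gamma_{k+1}=b$. Here $k\ge1$ because $ab\notin S$. Since $a\gamma_1\in S$ and $ab\notin S$, shifting the first summands gives
$$f_a(u)=1+\sum_{i=1}^k t_i,\qquad t_i=\mathbf 1(a\gamma_{i+1}\in S)-s(\gamma_i).$$
We make two observations.

- If $t_i=-1$, then $(a,\gamma_i^+,\gamma_i,\gamma_{i+1})$ is a zigzag and $a\gamma_{i+1}$ is forbidden.
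- If $t_i=1$ and $\gamma_i,\gamma_{i+1}$ share a component, then that component is cyclic, $(a,\gamma_{i+1},\gamma_i,\gamma_i^+)$ is a zigzag, and $a\gamma_i^+$ is forbidden.

For (1), Lemma 1 excludes both situations. So each $t_i$ is $0$ or $1$, and $t_k=0$ because $ab\notin S$. For $i<k$, the value $1$ occurs only where $u$ changes component, which happens at most $d-1$ times.

For (2), all the roles $\gamma_i$ and $\gamma_i^+$ lie in the component of $a$. Either situation would give a recurrent blocker, so every $t_i$ is $0$. □

## 5 Algorithm

This section presents the Counted Path Inference Algorithm (CPIA). It is given only $\Sigma$ and a fixed bound $d\ge1$ on height.

### 5.1 Counted paths

We modify the paths of Jardine and Heinz by replacing the intervening set with a vector of counts. If $\rtimes w\ltimes=\sigma_0\cdots\sigma_{k+1}$, the *counted paths* of $w$ are the triples $\langle\sigma_i,z,\sigma_j\rangle$ for $i<j$, where $z\in\mathbb N^\Sigma$ counts the occurrences of each symbol strictly between positions $i$ and $j$.

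Let $\mu(z)$ list the values at $z$ of the $\binom{n+d}{d}$ monomials of degree at most $d$. Every polynomial in $z$ of degree at most $d$ is a linear function of $\mu(z)$.

### 5.2 Algorithm

The CPIA keeps a rational vector space $V_{\sigma\tau}$ for each $\sigma\in\Sigma\cup\{\rtimes\}$ and $\tau\in\Sigma\cup\{\ltimes\}$. Its hypothesis is
$$H=\{w\mid \mu(z)\in V_{\sigma\tau}\text{ for every counted path }\langle\sigma,z,\tau\rangle\text{ of }w\}.$$

```
Data:   an alphabet Σ, a bound d, a sequence of positive examples
Result: the spaces V[σ,τ]

Initialize every V[σ,τ] to {0}
for each example w do
    for each counted path <σ,z,τ> of w do
        if μ(z) is not in V[σ,τ] then
            add μ(z) to the basis of V[σ,τ]
```
**Algorithm 1:** The CPIA

An example causes an *update* exactly when the current hypothesis rejects it.

**Example 3.** Let $d=1$, and list counts in the order $l,r,a$. The strings $lral$ and $lraal$ contribute the counts $(0,1,1)$ and $(0,1,2)$ for the pair $ll$. The space $V_{ll}$ then admits exactly the counts $(0,1,j)$. So between two $l$s the learner allows one $r$ and any number of $a$s.

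### 5.3 Learning in polynomial time and data

Let $\mathbb I_d$ be the class of intersections of instances of Type I patterns of height at most $d$. There may be any number of instances, with different patterns and overlapping tiers.

**Lemma 3.** *If all examples belong to $L\in\mathbb I_d$, then $H\subseteq L$ at all times.*

*Proof.* Let $w\notin L$. One of the instances $L(G,h)$ defining $L$ rejects $w$. So $w$ has a counted path $\langle\sigma,z_0,\tau\rangle$ such that $a=h(\sigma)$ and $b=h(\tau)$ form a forbidden pair and $h$ erases all the intervening symbols. Put
$$F(z)=\sum_{\rho\in\Sigma}f_a(h(\rho))\,z_\rho,\qquad p(z)=\prod_{j=1}^d\big(F(z)-j\big),$$
and write $p(z)=\theta\cdot\mu(z)$.

By Lemma 2(1), $p(z)=0$ for every counted path $\langle\sigma,z,\tau\rangle$ of a string in $L$. Hence $\theta$ is orthogonal to $V_{\sigma\tau}$. But $F(z_0)=0$, so $p(z_0)\ne0$. Thus $\mu(z_0)\notin V_{\sigma\tau}$ and $w\notin H$. □

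**Lemma 4.** *The CPIA runs in polynomial time and makes at most $M=(n+1)^2\binom{n+d}{d}$ updates. For $L\in\mathbb I_d$, after $t\ge(2M+8\ln(1/\delta))/\varepsilon$ random positive examples its error is at most $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* A string of length at most $m$ has $O(m^2)$ counted paths, and the entries of their vectors have $O(d\log m)$ bits. Each test is thus a polynomial-time rank computation. Every update increases $\sum\dim V_{\sigma\tau}$, which is at most $M$.

By Lemma 3, the error is at most the probability that a new positive example causes an update. This probability never increases, since $H$ only grows. If it exceeds $\varepsilon$ at the end, then it did so at each of the $t$ steps, although at most $M\le t\varepsilon/2$ updates occurred. By the Chernoff bound, this has probability at most $\Pr[\mathrm{Bin}(t,\varepsilon)\le t\varepsilon/2]\le e^{-t\varepsilon/8}\le\delta$. □

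We next show that the data bound is optimal, using a standard kind of argument. A *diagonal family* of size $N\ge2$ consists of strings $w_1,\dots,w_N$ and languages $L_1,\dots,L_N$ such that $w_j\in L_i$ iff $i\ne j$.

**Lemma 5.** *If a class has a diagonal family of size $N$, then learning it from positive data with $\varepsilon=\delta=1/10$ requires more than $(N-1)/2$ examples, regardless of running time.*

*Proof.* Choose the target $L_i$ uniformly at random. Let $D$ give mass $1/2$ to $w_i$ and divide the rest equally among the other $w_j$. Suppose that at most $(N-1)/2$ examples are drawn, and condition on them and on the learner's random choices. Then $i$ is uniform on the set $U$ of unseen indices, and $|U|-1\ge(N-1)/2$.

If the hypothesis accepts a fraction $\alpha$ of the unseen strings, its expected error is at least
$$\frac\alpha2+\frac{(1-\alpha)(|U|-1)}{2(N-1)}\ge\frac14.$$
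A successful learner has expected error at most $\varepsilon+\delta=1/5$. □

**Lemma 6.** *For each $d\ge1$, some Type I pattern of height $d$ has diagonal families of size $\lfloor n/(d+2)\rfloor^{d+2}$, with strings of length at most $n$.*

*Proof.* We first find a pattern and a string $g=\gamma_0\cdots\gamma_{d+1}$ of roles with the following property: a subsequence of $g$ is rejected iff it keeps just the first and last positions. For $d=1$, take alternation and $g=lrl$.

For $d\ge2$, take distinct roles $\gamma_0,\dots,\gamma_{d+1}$, grouped in order as
$$\{\gamma_0,\gamma_1\},\ \{\gamma_2\},\ \dots,\ \{\gamma_{d-1}\},\ \{\gamma_d,\gamma_{d+1}\}.$$
Permit all pairs containing a boundary, all pairs of distinct roles in one group, and all pairs from an earlier group to a later one except $\gamma_0\gamma_{d+1}$. The groups are the components, the height is $d$, and $g$ has the required property.

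To check Type I, suppose that $(a,c,c',b)$ is a zigzag with $ab$ forbidden. Then $b$ is reachable from $a$, so there are two cases.

- The roles $a,b$ share a component. Then $c,c'$ lie in it too. Since $c'$ has at most one successor in its component, $c=b$. This contradicts $ac\in S$.
- The pair is $\gamma_0\gamma_{d+1}$. Since $\{c,c'\}$ is one of the two-element groups, it contains $\gamma_0$ or $\gamma_{d+1}$. But neither of these is a successor of $\gamma_0$ or a predecessor of $\gamma_{d+1}$.

Now take disjoint sets $X_0,\dots,X_{d+1}\subseteq\Sigma$ of size $\lfloor n/(d+2)\rfloor$. For $\xi\in\prod_jX_j$, let $h_\xi$ send each $\xi_j$ to $\gamma_j$ and erase all other symbols. Let $w_\xi=\xi_0y_1\cdots y_d\,\xi_{d+1}$, where $y_j$ lists $X_j-\{\xi_j\}$.

Then $h_\xi(w_\zeta)$ is a subsequence of $g$. It keeps an end position $j$ iff $\xi_j=\zeta_j$, and an interior position $j$ iff $\xi_j\ne\zeta_j$. Hence it is rejected iff $\xi=\zeta$. □

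**Theorem 1.** *For fixed $d$, the CPIA learns $\mathbb I_d$ in polynomial time from $O((n^{d+2}+\log(1/\delta))/\varepsilon)$ positive examples. It never overgeneralizes, and it makes $O(n^{d+2})$ updates on any sequence of examples. For some single Type I pattern of height $d$, every learner needs $\Omega(n^{d+2})$ positive examples at $\varepsilon=\delta=1/10$.*

*Proof.* Combine Lemmas 3–6. □

**Remark 1.** Suppose the learner also records the $k$-factors of $\rtimes w\ltimes$ for each example $w$, and rejects strings with an unrecorded one. The same proofs show that it learns the intersection of any language in $\mathbb I_d$ with any Strictly $k$-Local language, with $O(n^k)$ further updates. So local constraints that hide the characteristic sample are no obstacle for Type I.

### 5.4 Why no tier is returned

**Proposition 1.** *Unless NP = RP, no polynomial-time learner for alternation returns TSL₂ grammars, even given labelled data.*

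*Proof.* Given a 3-CNF formula, take a symbol $o$, a symbol for each literal, and two fresh symbols $y,y'$ for each clause. Form the following sample.

- For each variable $x$, the strings $x\bar x$ and $\bar xx$ are positive, and $x\bar xx\bar x$ is negative.
- For each clause $e_1\vee e_2\vee e_3$, the string $oe_1ye_2y'e_3o$ is positive, and $oyy'o$ is negative.

Suppose the formula is satisfiable. Send $o$ to $l$ and the true literals to $r$. Send $y$ to $l$ if $e_1$ and at least one of $e_2,e_3$ are true. Send $y'$ to $l$ if $e_2$ and $e_3$ are true. Erase all other symbols. This instance of alternation fits the sample.

Conversely, suppose a TSL₂ grammar fits the sample. Its tier cannot contain both $x$ and $\bar x$, since the two positive strings would then license $x\bar xx\bar x$. Its tier contains a literal of each clause, since otherwise the clause's two strings would have the same projection. Making the literals on the tier true therefore satisfies the formula.

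Following Pitt and Valiant (1988), run the learner on the uniform distribution over the sample, with $\varepsilon$ below the mass of one string, and test whether its output fits. This decides satisfiability in RP. □

## 6 Patterns with repeatable blockers

### 6.1 Positive data

Let $x$ be a repeatable blocker for $ab$, and put $q=\lfloor(n-|\Gamma|)/|x|\rfloor$. Regard $\Gamma$ as a subset of $\Sigma$. From the remaining symbols form strings $x_1,\dots,x_q$ of length $|x|$, using no symbol twice.

For $J\subseteq[q]$, let $h_J$ fix $\Gamma$, map $x_j$ to $x$ symbol by symbol for $j\in J$, and erase everything else. Write $L_J=L(G,h_J)$.

**Lemma 7.**

1. *For each $I\subseteq[q]$ one can construct a string $w_I$ of length $O(n)$ such that $w_I\in L_J$ iff $I\cap J\ne\emptyset$.*
2. *If $x$ is recurrent, then for any $I_1,\dots,I_s\subseteq[q]$ with $s\ge1$ one can construct a string of length $O(s+\sum_i|I_i|)$ which belongs to $L_J$ iff $J$ meets every $I_i$.*

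*Proof.* Choose $u,u'\in\Gamma^*$ such that $\rtimes u$ is a walk ending in $a$ and $u'\ltimes$ is a walk beginning with $b$. Let $x_I$ be the concatenation of the $x_i$ for $i\in I$. Then $h_J(x_I)=x^{|I\cap J|}$, and $ax^jb$ is a walk iff $j\ge1$. So $w_I=ux_Iu'$ proves (1).

If $x$ is recurrent, there is a walk $bya$ with $y\in\Gamma^*$. (When $a=b$, take $y=x$.) The string $ux_{I_1}(bya)x_{I_2}\cdots(bya)x_{I_s}u'$ proves (2). □

**Lemma 8.** *Every pattern of Type II or III requires $2^{\Omega(n)}$ positive examples, even on strings of length $O(n)$.*

*Proof.* Let $I$ range over the subsets of $[q]$ of size $\lfloor q/2\rfloor$. The strings $w_I$ and languages $L_{[q]-I}$ form a diagonal family. Apply Lemma 5. □

### 6.2 Labelled data

Without a recurrent blocker, Lemma 2 still controls each component. What remains is to check the boundedly many places where a word enters or leaves one. For this we use geometrically growing weights, as in the usual conversion of a decision list into a halfspace.

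**Lemma 9.** *A pattern of Type I or II and height at most $d$ has dimension $O(n^4+n^{2d+1})$. The features depend only on $\Sigma$ and $d$, and are integers computable in polynomial time.*

*Proof.* There are two kinds of features.

- For each $\sigma,\tau\in\Sigma$ and each monomial of degree at most $2$, take the sum of that monomial over the intervening count vectors of all pairs of positions $i<j$ of $w$ carrying $\sigma,\tau$. There are $O(n^4)$ such features.
- Let $w^\circ$ retain only the first and last occurrence of each symbol of $w$, so $|w^\circ|\le2n$. For $0\le k\le d$, $t=\sigma_1\tau_1\cdots\sigma_k\tau_k\in\Sigma^{2k}$ and $0\le s\le2n$, define a Boolean feature $\phi_{t,s}$. It is $1$ iff $w^\circ$ has $k$ disjoint nonempty intervals of total length $s$, the $i$th from the left beginning with $\sigma_i$ and ending with $\tau_i$. Let $B=O(n^{2d+1})$ be the number of these features.

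Fix an instance $L=L(G,h)$. We build its weights in three steps.

*Step 1: within components.* Call a pair of roles $ab$ a *junction* if $a,b$ lie in different components and $b$ is reachable from $a$. Define
$$P(w)=\sum\big(1-f_a(h(u))\big)^2.$$
The sum ranges over the occurrences in $w$ of factors $\sigma u\tau$ for which $a=h(\sigma)$ and $b=h(\tau)$ are roles and $ab$ is forbidden but not a junction. This is a nonnegative integer and a linear combination of the features of the first kind.

If $w\in L$, then in each summand $a\,h(u)\,b$ is a walk. As $ab$ is not a junction, $a$ and $b$ share a component. Lemma 2(2) gives $P(w)=0$.

Conversely, suppose $P(w)=0$. Every adjacent pair of $h(w)$ is then permitted or a junction, since any other pair contributes $1$. So $h(w)=u_1\cdots u_k$, where the $u_i$ are walks within distinct components $C_i$, each reachable from the preceding one. In particular $k\le d$. Moreover, $w\in L$ iff the $k+1$ pairs at the seams of $\rtimes u_1\cdots u_k\ltimes$ are permitted.

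*Step 2: the seams.* Call $t=\sigma_1\tau_1\cdots\sigma_j\tau_j$ *admissible* if, for each $i$, $h(\sigma_i)$ and $h(\tau_i)$ are roles in one component, and these $j$ components are distinct. Put $\chi(t)=1$ if all the pairs
$$\rtimes h(\sigma_1),\quad h(\tau_1)h(\sigma_2),\quad\dots,\quad h(\tau_j)\ltimes$$
are permitted, and $\chi(t)=-1$ otherwise. For $j=0$ the only pair is $\rtimes\ltimes$. Let
$$Q(w)=\sum_{t\text{ admissible}}\ \sum_{s}\chi(t)\,B^s\,\phi_{t,s}(w).$$

Suppose again that $P(w)=0$. The first and last positions of $w$ with a role in $C_i$ survive in $w^\circ$, where they bound an interval $E_i$. These intervals are disjoint. They witness an admissible feature $\phi_{t^*,s^*}$, and $\chi(t^*)=1$ iff $w\in L$.

The intervals witnessing any admissible feature lie inside distinct intervals $E_i$. Their total length is therefore less than $s^*$, unless they are exactly $E_1,\dots,E_k$. So the other terms of $Q(w)$ have total absolute value at most $(B-1)B^{s^*-1}<B^{s^*}$. Hence $Q(w)>0$ iff $w\in L$.

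*Step 3: combination.* We always have $|Q(w)|\le B^{2n+1}$, and $P(w)\ge1$ implies $w\notin L$. Therefore
$$L=\{w\mid Q(w)-B^{2n+1}P(w)>0\}.\qquad\square$$

**Lemma 10.** *Every Type III pattern has dimension $2^{\Omega(n)}$.*

*Proof.* Fix a feature map $\Phi$, and let $\theta_J$ represent $L_J$ for the sets $J\subseteq[q]$ of size $\lceil q/2\rceil$. We show that these vectors are linearly independent.

Otherwise $\sum_Jc_J\theta_J=0$ with some $c_J>0$. Apply Lemma 7(2) to the set $[q]$ together with the sets $[q]-J$ for which $c_J\le0$. The resulting string $w$ belongs to $L_J$ iff $c_J>0$. So every term of $\sum_Jc_J\,\theta_J\cdot\Phi(w)$ is nonnegative and some term is positive, a contradiction. □

**Remark 2.** These strings may be exponentially long. On strings of length $O(n)$ the dimension is still $2^{\Omega(n^{1/3})}$. Indeed, Razborov and Sherstov (2010) prove that the matrix of $\bigwedge_{i\le s}\bigvee_{j\le s^2}(\alpha_{ij}\wedge\beta_{ij})$ has sign-rank $2^{\Omega(s)}$. For $s^3\le q$, Lemma 7(2) realizes this matrix with $I_i=\{(i,j)\mid\alpha_{ij}=1\}$ and $J=\{(i,j)\mid\beta_{ij}=1\}$.

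**Lemma 11.** *If some Type III pattern is learnable, so are DNF formulas. If DNF formulas are learnable, so are intersections of $s$ TSL₂ languages, in time polynomial also in $s$.*

*Proof.* We work with CNF formulas. Consider one with $s$ clauses on $v$ variables. Take $q=2vs$, and identify $[q]$ with the pairs $(i,e)$ of a clause index and a literal. The formula determines $J=\{(i,e)\mid e\text{ occurs in clause }i\}$.

Map a truth assignment to the string of Lemma 7(2) for the sets $I_i=\{(i,e)\mid e\text{ is true}\}$. This string belongs to $L_J$ iff the assignment satisfies the formula. The map is computable in polynomial time and does not depend on $J$. Composing it with a learner for the pattern gives a learner for CNF formulas.

For the second claim, encode $w\in\Sigma^{\le m}$ by variables $y_{i,\sigma}$ which say that position $i$ of $\rtimes w\ltimes$ exists and carries $\sigma$. A TSL₂ language with tier $T$ is defined by the clauses
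$$\neg y_{i,\sigma}\ \vee\ \neg y_{j,\tau}\ \vee\bigvee_{i<p<j,\ \rho\in T}y_{p,\rho},$$
for $0\le i<j\le m+1$ and each forbidden tier pair $\sigma\tau$. An intersection of $s$ such languages needs $O(sm^2n^2)$ clauses. The encoding again does not depend on the target. □

### 6.3 The classification

**Theorem 2.** *Let $G$ be a TSL₂ pattern.*

1. *If $G$ has Type I, it is learnable from positive data. Otherwise it requires $2^{\Omega(n)}$ positive examples.*
2. *If $G$ has Type I or II, it has polynomial dimension and is learnable from labelled data, even under random label noise.*
3. *If $G$ has Type III, it has dimension $2^{\Omega(n)}$, and it is learnable iff DNF formulas are.*

*Proof.* Part (1) follows from Theorem 1 and Lemma 8. Part (2) follows from Lemma 9 and the halfspace learners of §3.1. Part (3) follows from Lemmas 10 and 11. □

When the number of tiers is unbounded, the middle case disappears.

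**Corollary 1.** *If $G$ has Type I, intersections of $s$ instances of $G$ are learnable from positive data, with bounds independent of $s$. Otherwise they are learnable from labelled data, in time polynomial also in $s$, iff DNF formulas are learnable.*

*Proof.* By Theorem 1 and Lemma 11, only the reduction from formulas remains. Identify $[q]$ with the literals, and map a truth assignment to the string $w_I$ of Lemma 7(1), where $I$ is its set of true literals. It satisfies the clauses $J_1,\dots,J_s$ iff $w_I\in L_{J_1}\cap\dots\cap L_{J_s}$. □

## 7 Discussion

The classification shows where the assumption of a characteristic sample matters. Type I patterns can be learned without it. For every other pattern, efficient learning from positive data needs some assumption about the data or the possible tiers. Restricting roles to natural classes is one such assumption, and our worst-case lower bounds do not address it.

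The lower bounds on examples and dimension are unconditional. The obstacle to learning Type III from labelled data is computational: there are only $2^{O(n^2)}$ TSL₂ languages, so polynomially many labelled examples contain enough information.

Three questions remain. The exponent $d+2$ is optimal for each height, but we have not determined the exponent of each individual pattern. The CPIA does not tolerate exceptions in its positive data. Finally, Lemma 2 relies on constraints having length two, and we make no claim that the same criterion classifies longer ones.

## 8 Conclusion

Repeatable blockers determine the cost of a hidden tier. Without them, counting the intervening symbols suffices for efficient learning from positive data on any number of tiers. One repeatable blocker forces exponentially many positive examples, and a recurrent one makes a pattern as hard to learn as the entire TSL₂ class.
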